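# Deep Random CNNs Are Invertible Without Pooling Switches: Stability Bounds and a Polynomial-Time Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Images can be reconstructed from the deep activations of Convolutional Neural Nets (CNNs), and the reconstructions improve greatly when the max pooling switches are supplied. We analyze both phenomena for VGG-type networks of any depth with Gaussian filters. With a number of channels that is optimal up to a factor quadratic in the depth, the last feature map alone determines every image of every size. The switches thus carry no additional information, but they govern stability. On $N\times N$ images, the $\ell_1$ condition number is bounded when the switches are known and has exact order $N^2$ when they are not. No choice of filters improves this order. When each layer widens by a constant factor, we give a polynomial-time, noise-tolerant decoder that uses no switches.

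## 1 Introduction

CNNs trained for classification retain a surprising amount of their input. Dosovitskiy and Brox [2016] recovered blurred images from hidden activations. Zhang et al. [2016] recovered nearly perfect images from VGGNet when the decoder was also given the *switches*, the locations of the pooled maxima.

Gilbert et al. [2017] proposed an explanation based on compressive sensing. They gave an approximate reconstruction bound for one random layer with model-sparse inputs. They left two matters open: a theory for many layers, and a mathematical account of the information in the switches.

We address both for networks with shared weights, zero padding, ReLU and $2\times2$ max pooling:

1. we prove that a deep random network is exactly and stably invertible from its pooled values, with widths that do not depend on the image size;
2. we show that discarding the switches multiplies the $\ell_1$ condition number by the number of pixels, up to factors independent of the image size; and
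3. we invert the network without switches in polynomial time.

In other words, the switches are needed neither for uniqueness nor for efficient computation. Their role is to keep local errors from spreading over the image.

## 2 Preliminaries

In this section we review earlier work, fix notation, and define the property of the filters on which the analysis rests.

### 2.1 Invertibility with Gaussian Random Filters

Bruna et al. [2014] proved that one max pooling layer with independent Gaussian weights is injective up to sign. That result has neither weight sharing nor ReLU. Cahill et al. [2022] pool over an entire group and recover the input up to the group action. Bietti and Mairal [2019] proved signal preservation for convolutional kernels with linear pooling. He et al. [2017] studied approximate reconstruction by random networks with $\ell_2$ or average pooling.

More is known without pooling. Puthawala et al. [2022] gave conditions for ReLU layers to be injective, and Lei et al. [2019] inverted expansive networks layer by layer. Matzberger and Prochno [2026] found the sharp dependence of stability on depth for fully connected random networks.

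We know of no published theorem on exact, stable or efficient inversion of deep random networks with shared weights and local max pooling.

### 2.2 Convolutional Neural Nets

Fix an odd filter size $\ell\ge3$. Constants $c,C,C_0,\dots$ depend only on $\ell$, and $|\cdot|$ is the Euclidean norm.

A feature map with $M$ channels is a function $x:\mathbb Z^2\to\mathbb R^M$ that vanishes outside a grid $\{0,\dots,N-1\}^2$. We write $\|x\|_q$ for the $\ell_q$ norm of $(|x(i)|)_i$, and $P_ix$ for the $\ell\times\ell$ *patch* centered at $i$. Let $Q=\{0,1\}^2$.

A filter bank is a matrix $W$ with rows $w_1,\dots,w_K\in\mathbb R^{\ell^2M}$. A *plain layer* and a *pooling layer* compute, respectively,

$$
(Fx)(i)_k=\frac{\mathrm{ReLU}\langle w_k,P_ix\rangle}{\sqrt K},\qquad
(Fx)(b)_k=\max_{j\in Q}\frac{\mathrm{ReLU}\langle w_k,P_{2b+j}x\rangle}{\sqrt K}.
$$

The first keeps the grid and the second halves its side. The $(\ell+1)\times(\ell+1)$ array of pixels read at site $b$ is a *window*. A window $X$ contains four patches $X_j$, $j\in Q$, and each of them contains the four *central* pixels $2b+Q$.

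The network is $\Phi=F_L\circ\dots\circ F_1$, with layers of either kind in any order. Layer $t$ has filter bank $W_t$, has $K_t$ channels ($K_0=M$), and has receptive fields of side $R_t$. Among the first $t$ layers, $p_t$ are pooling layers. We assume that $2^{p_L}$ divides $N$.

Two inputs *share switches* if, in every pooling unit, some position attains the maximum for both.

### 2.3 Signal Models and the Pooling-RIP

A class $\mathcal X$ of images, possibly of different sizes, has *local complexity* $(s_t)$, with $s_t\ge1$, if its $R_t\times R_t$ crops lie in a union of at most $e^{s_t}$ subspaces of dimension at most $s_t$.

The class of **all** images has $s_t=MR_t^2$. If images are combinations of shifts of $K'$ atoms of bounded size, and at most $k_t$ terms meet any crop, then $s_t=O(k_t\log(K'R_t))$.

Let $\Sigma_t$ consist of $0$ and all patches read by layer $t$ on inputs from $\mathcal X$. Let $\gamma$ be standard Gaussian measure. We say that $W$ satisfies the *pooling-RIP* on $\Sigma$ with distortion $\eta$ if

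$$
|Wd|^2\le(1+\eta)K|d|^2\quad\text{and}\quad\Big|\tfrac1K\#\{k:w_k\in P\}-\gamma(P)\Big|\le\eta \tag{1}
$$

for every $d\in\Sigma-\Sigma$ and every intersection $P$ of at most nine affine half-spaces, open or closed, with normals in $\Sigma-\Sigma$.

## 3 Analysis

### 3.1 Inputs with Alternating Signs

We begin with an example that shows why invertibility cannot be proved one receptive field at a time.

**Proposition 1.** *Run a network with at least one pooling layer on all of $\mathbb Z^2$. If $x(i+e)=-x(i)$ for all $i$, where $e$ is a coordinate vector, then $\Phi(x)=\Phi(-x)$ for every choice of filters.*

*Proof.* The map $-x$ is the shift of $x$ by $e$, and both have period $2e$. The responses entering the first pooling operation inherit these properties. Each pool therefore holds the same four numbers for $x$ and for $-x$. ∎

So the sign of a large checkerboard can only be read at its corners, and a decoder must carry that information across the image.

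There is a second difficulty. A patch may lose in the pool of every filter, so that even the unordered set of patches in a window is not observed. The main step of our proof, Lemma B.1, shows that two windows with close outputs nevertheless hold nearly the same patches on a *common set of positions*, up to a permutation. A scan from the padded boundary then resolves all the permutations.

### 3.2 Pooling-RIP and Random Filters

Our first result says that random filters satisfy the pooling-RIP. The proof is in Appendix A.

**Theorem 3.1.** *Let all weights be independent standard Gaussians, and let $\eta,\epsilon\in(0,1)$.*

*(a) If, for every $t$,*
$$
K_t\ge \frac C{\eta^{2}}\Big(s_t\sum_{r=0}^{t-1}\log(K_rR_t)+\log\frac1\epsilon\Big),
$$
*then with probability at least $1-\epsilon$ every $W_t$ satisfies the pooling-RIP on $\Sigma_t$ with distortion $\eta$.*

*(b) If instead $K_t\ge C\eta^{-2}(K_{t-1}+\log(1/\epsilon))$ for every $t$, the same holds on the whole patch space.*

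Suppose that there is a pooling layer at least every third layer, as in VGGNet. For fixed $M,\eta,\epsilon$, part (a) then covers all images with $K_t=O(t^24^{p_t})$. By invariance of domain, injectivity requires $K_t\ge M4^{p_t}$.

The whole-space property also survives a limited amount of training. If $\|W'-W\|_{\rm op}\le\eta^{3/2}\sqrt K$, then at most $\eta K$ filters move by more than $\eta$ in any given direction. Moving nine faces by $\eta$ changes Gaussian measure by at most $4\eta$. Hence $W'$ has distortion at most $14\eta$.

### 3.3 Reconstruction Bounds

The remaining results are deterministic. Throughout, $\eta_0>0$ is a sufficiently small constant depending only on $\ell$.

**Theorem 3.2.** *Suppose that every $W_t$ satisfies the pooling-RIP on $\Sigma_t$ with distortion at most $\eta_0$. Then all $N\times N$ images $x,y\in\mathcal X$ satisfy*
$$
\|x-y\|_\infty\le C^L\,\|\Phi(x)-\Phi(y)\|_1. \tag{2}
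$$
*Moreover, for $1\le q\le\infty$,*
$$
C^{-L}N^{-2}\|x-y\|_q\le\|\Phi(x)-\Phi(y)\|_q\le C^L\|x-y\|_q. \tag{3}
$$
*If $x$ and $y$ share switches, the factor $N^{-2}$ can be omitted. If there is only one pooling layer and $\ell\ge5$, it can be replaced by $N^{-1-1/q}$.*

Let $\kappa_q$ be the product of the $\ell_q$ Lipschitz constants of $\Phi$ and of its inverse, over all $N\times N$ images. Set $\kappa_q=\infty$ if $\Phi$ is not injective.

**Theorem 3.3.** *For any filters, any widths, and any network with a pooling layer, if $N\ge8R_L$ then*
$$
\kappa_q\ge c\,R_L^{-4}\,N^{1+1/q}.
$$

Thus a network that satisfies Theorem 3.2 on all images and has a pooling layer has $\kappa_1=\Theta(N^2)$, whatever its depth. With one pooling layer and $\ell\ge5$, its Euclidean condition number is $\Theta(N^{3/2})$. The proofs are in Appendices B and C.

### 3.4 Efficient Reconstruction

**Theorem 3.4.** *Suppose that every $W_t$ satisfies the pooling-RIP on the whole patch space with distortion at most $\eta_0$. There is an algorithm that takes the filters, an array $h$ and numbers $\varepsilon_b>0$ such that $|h(b)-\Phi(x)(b)|\le\varepsilon_b$ for all $b$, and returns $\hat x$ with*
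$$
\|\hat x-x\|_\infty\le C^L\sum_b\varepsilon_b .
$$
*The number of arithmetic operations and symmetric eigendecompositions is polynomial in $N$, $\sum_tK_t$ and $\log\big((\|h\|_\infty+\sum_b\varepsilon_b)/\min_b\varepsilon_b\big)$.*

In particular, exact activations give any desired number of digits of any image in polynomial time.

The decoder passes *ball codes* from each layer to the one below. A ball code for a feature map is a finite family of closed balls, with an assignment of each site to a ball that contains its value. Unused balls are discarded. The *cost* is the sum of the radii, each ball counted once.

To *merge* a family of balls, repeatedly replace two intersecting balls by the smallest ball containing both. This ends with disjoint balls and does not increase the cost.

**Algorithm 1: Inverting a pooling layer without switches**

*Input:* a ball code for $Fx$. *Output:* a ball code for $x$.

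1. For each ball, with center $h$ and radius $\varepsilon$, compute the list $\mathcal L$ of at most five patches given by Lemma D.1. Place balls of radius $C_*\varepsilon$ at $0$ and at every pixel of every listed patch.
2. Merge all the new balls. Assign the padding to the ball containing $0$.
3. Visit the pixels in decreasing lexicographic order. For $i\in2b+Q$, take the $h,\varepsilon,\mathcal L$ of site $b$ and find a window $Y$ such that:
   - (i) $|(K^{-1/2}WY_j-h)_+|\le2\varepsilon$ for all $j\in Q$;
   - (ii) each member of $\mathcal L$ is within $2C_0\varepsilon$ of $0$ or of some $Y_j$;
   - (iii) each pixel of $Y$ that is lexicographically greater than $i$ lies in its assigned ball.

   Assign $i$ to the ball containing the value of $Y$ at $i$.

Appendix D fixes $C_0$ and $C_*$, treats plain layers, and proves Theorem 3.4.

## 4 Relation to Experimental Evidence

The gap between the two cases of (3) agrees qualitatively with the reported gap between decoders with and without switches. Our bounds are worst-case, however, and we ran no experiments.

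The constant $\eta_0$ comes from a compactness argument and is not estimated. The theorems therefore do not certify the actual widths or trained filters of VGGNet. Its last two pooling layers even violate the necessary condition $K_t\ge M4^{p_t}$, so a signal model is indispensable there.

## 5 Conclusion

A sufficiently wide random max pooling CNN loses no information at any depth, and it can be inverted efficiently. Its switches are determined by its output, yet knowing them improves its $\ell_1$ conditioning by the number of pixels.

For several pooling layers, we have only located the exponent of $\kappa_2$ between $3/2$ and $2$. Larger pooling regions, the best dependence on depth, and efficient decoding at the widths of Theorem 3.1(a) are also left open.

# Appendix

## A Mathematical Analysis: Pooling-RIP and Random Filters

We use three standard facts [Vershynin, 2018; Blumer et al., 1989].

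- A $K\times d$ standard Gaussian matrix has norm at most $\sqrt K+\sqrt d+\sqrt{2u}$ with probability at least $1-e^{-u}$.
- Over a class of VC dimension $V\ge1$, the frequencies in $K$ independent samples are all within $C\sqrt{(V+u)/K}$ of their means, with probability at least $1-e^{-u}$.
- Intersections of nine half-spaces in $\mathbb R^d$ have VC dimension $O(d)$.

**Proof of Theorem 3.1.** Suppose that $\Sigma$ lies in a union of $T$ subspaces of dimension at most $s$. Any nine vectors of $\Sigma-\Sigma$ then lie together in one of $T^{18}$ subspaces of dimension at most $18s$. By a union bound, (1) fails with probability at most $2^{-t}\epsilon$ once
$$
K\ge C\eta^{-2}\big(s+\log T+t+\log(1/\epsilon)\big).
$$
Part (b) follows with $T=1$ and $s=\ell^2K_{t-1}\ge t$.

For (a), condition on the earlier layers and count linear pieces, as in Bora et al. [2017] and Cocola [2022]. A window or patch read by layer $t$ is a function of an $R_t\times R_t$ crop. This function depends on the site and on $N$ only through the intersection of the grid with the crop. There are at most $R_t^4$ such intersections.

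Within the crop, layer $r<t$ makes at most $10K_rR_t^2$ comparisons. Each is linear once the earlier outcomes are fixed. Since $m$ linear forms on an $s$-dimensional space have at most $(2m+1)^s$ sign patterns, we may take $s=s_t$ and
$$
T\le1+4R_t^4e^{s_t}\prod_{r=1}^{t-1}(21K_rR_t^2)^{s_t}.
$$
Summing the failure probabilities over $t$ completes the proof. ∎

## B Mathematical Analysis: A Single Window

Call any quadruple $X=(X_j)_{j\in Q}$ of patches a *configuration*. Its *points* are the $X_j$ and $0$. Its output is
$$
f(X)_k=K^{-1/2}\max_a\langle w_k,a\rangle,
$$
where $a$ ranges over its points. The *winner* $X^*(g)$ is the point maximizing $\langle g,\cdot\rangle$, when this point is unique. The *weight* of a point $a$ is $\gamma(X^*=a)$.

**Lemma B.1 (Cycle).** *There are $\beta\in(0,1)$ and $\Lambda\ge1$, depending only on $\ell$, with the following property. Let $X,Y$ be windows, let $r>0$, and suppose that $\gamma(|X^*-Y^*|>r)\le\beta$. Then there are a nonempty $J\subseteq Q$ and a permutation $\sigma$ of $J$ such that, for every $j\in J$,*

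- *$|X_j-Y_{\sigma(j)}|\le\Lambda r$, and*
- *$X_j$ is within $\Lambda r$ of a point of $X$ of weight at least $\beta$.*

*Proof.* Suppose not, and take counterexamples with $\beta=1/\nu$ and $\Lambda=\nu$. Limits, $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to\infty$.

The pixels of $X$ and $Y$ span at most $2(\ell+1)^2$ dimensions. By rotation invariance we may therefore fix the number of channels. We pass to subsequences freely. Thus each equality between points holds always or never, and the ratios, unit vectors and probabilities below converge (ratios possibly to $\infty$).

**Step 1: Rounding.** Group the pixel values and $0$ by the equivalence relation of being at distance $O(r)$. Replace each value by a representative of its group, using $0$ for the group of $0$. The results are again windows, and each patch moves by $O(r)$.

Two points with different roundings are at distance $\gg r$, so the direction between them changes by $o(1)$. With probability $1-o(1)$, each new winner is therefore the rounding of the old one. For the rounded windows, $\gamma(X^*=Y^*)\to1$.

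From now on $X,Y$ denote the rounded windows. Call a point *visible* if its weight has a positive limit, and *hidden* otherwise. Both windows have the same set $\mathcal V$ of visible points. Draw an arrow $j\to j'$ whenever $X_j=Y_{j'}\in\mathcal V$.

It suffices to find a directed cycle, possibly a loop. Before rounding, such a cycle has distances $O(r)$ and weights bounded below, which is a contradiction for large $\nu$.

**Step 2: Visible and hidden points.** For distinct points let $u(a,b)=\lim(a-b)/|a-b|$. A visible point $v$ wins with positive limiting probability, so some $g$ has $\langle g,u(z,v)\rangle<0$ for all $z\in\mathcal V\setminus\{v\}$. Hence

$$
\text{no convex combination of the }u(z,v),\ z\in\mathcal V\setminus\{v\},\text{ vanishes.} \tag{4}
$$

Let $a$ be hidden, and let $\rho=\operatorname{dist}(a,\mathcal V)$. We claim that there are convex weights $(\lambda_z)_{z\in\mathcal V}$ with

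$$
a=\sum_z\lambda_zz+o(\rho),\qquad\sum_z\lambda_z|z-a|=O(\rho). \tag{5}
$$

No $g$ has $\langle g,u(z,a)\rangle<0$ for all $z\in\mathcal V$, since otherwise hidden points would win with positive limiting probability. By the separation theorem, $\sum c_zu(z,a)=0$ for some convex weights $c_z$. Put
$$
S=\sum_z \frac{c_z}{|z-a|},\qquad\lambda_z=\frac{c_z}{S|z-a|}.
$$
This gives (5) with $1/S$ in place of $\rho$.

Let $v$ be a nearest visible point to $a$. If $S\rho\to0$, then every $z$ with $c_z>0$ has $|z-a|\gg\rho$. Then $z\ne v$ and $u(z,a)=u(z,v)$, contradicting (4). So $1/S=O(\rho)$, and (5) holds.

**Step 3: A limiting polyhedron.** If $\mathcal V=\{0\}$, then (5) rules out hidden points. All patches are then zero, and there is a loop. Otherwise there is at least one arrow.

Let $\delta$ be the diameter of the set of eight patches. If $\delta=0$ there is a loop, so assume $\delta>0$. Call a patch *constant* if all its pixels are equal. Let $a_0$ be the constant patch made from one fixed pixel of $X$, and put $Ta=(a-a_0)/\delta$.

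Adjacent pixels of $X$ differ by at most $\delta$, so all $TX_j$ and $TY_j$ are bounded. Their limits $\bar X_j,\bar Y_j$ are the patches of two windows, and together they have diameter $1$. There are two cases:

- *Finite case:* $T0$ converges to a point $\omega$.
- *Ray case:* $|T0|\to\infty$ and $T0/|T0|\to\omega$. Here $0$ is visible, because every $u(X_j,0)$ equals $-\omega$.

In both cases $\omega$ is a constant patch. Define, respectively,
$$
\Gamma=\operatorname{conv}(\{\bar X_j\}\cup\{\omega\})\qquad\text{or}\qquad\Gamma=\operatorname{conv}\{\bar X_j\}+\mathbb R_+\omega .
$$

Every hidden point has $\rho=O(\delta)$. By (5), $\Gamma$ is therefore generated by the visible points alone. (In the ray case, $\lambda_0T0$ converges to a nonnegative multiple of $\omega$.) Consequently $Y$ defines the same polyhedron.

Call a vertex of $\Gamma$ *proper* unless it is the point $\omega$ of the finite case. A proper vertex exists, because $\Gamma$ contains no line and has more than one point. Each proper vertex is the limit of $Tv$ for a nonzero visible $v$, so it equals $\bar X_k=\bar Y_{k'}$ for some arrow $k\to k'$. Its tangent cone is pointed. The cone is generated by the $u(z,v)$ for those visible $z$ for which $Tz$ does not converge to that vertex.

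**Step 4: Using weight sharing.** A patch $a$ has four $(\ell-1)\times(\ell-1)$ blocks $a[m]$, $m\in Q$, which cover it. Every window has the Hankel symmetry familiar from Prony's method:
$$
X_j[m]=X_m[j]. \tag{6}
$$

Let $E$ be the linear span of $\Gamma-\Gamma$. Its elements have the form
$$
\xi=\sum_j\mu_j\bar X_j+t\omega,
$$
where $\sum\mu_j+t=0$ in the finite case and $\sum\mu_j=0$ in the ray case. Put $\xi'=\sum\mu_j\bar Y_j+t\omega$. Let $\omega_0$ be the common block of $\omega$, and consider the affine function
$$
\varphi(a)=\sum_j\mu_j\,a[j]+t\omega_0 .
$$

By (6), $\xi[m]=\varphi(\bar X_m)$ and $\xi'[m]=\varphi(\bar Y_m)$. In the finite case $\varphi(\omega)=0$, and in the ray case $\varphi$ is constant along $\omega$. Hence each of the conditions $\xi=0$ and $\xi'=0$ is equivalent to $\varphi$ vanishing at all proper vertices.

So $A\xi=\xi'$ defines a linear automorphism of $E$. It is the linear part of an affine automorphism of $\Gamma$ that sends $\bar X_j$ to $\bar Y_j$ and fixes the point or direction $\omega$. We record four consequences.

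- **(A)** The relations $\bar X_j=\bar X_k$ and $\bar Y_j=\bar Y_k$ define the same partition of $Q$ into *classes*. Also, $\bar X_j$ is a proper vertex exactly when $\bar Y_j$ is, and then we call the class *proper*. The map $A$ carries the tangent cone at $\bar X_j$ onto that at $\bar Y_j$.
- **(B)** If $j,k$ are in one class, then $\xi[j]=\xi[k]$ for all $\xi\in E$.
- **(C)** If $k\to k'$, then $\xi[k]=(A\xi)[k']$ for all $\xi\in E$.
- **(D)** If $\xi\in E$ and $\xi[k]=0$ for every arrow $k\to k'$, then $\xi=0$.

**Step 5: Large classes.** There is no class of size four, since then all eight limits would coincide.

Suppose that a class has size three, and let $j$ be the remaining position. Its three patches agree under one horizontal and one vertical shift, so they are constant. The patch $\bar X_j$ differs from them in exactly one corner pixel, and is not constant.

It follows that $\bar X_j$ is the only nonconstant vertex of $\Gamma$. The same holds for $\bar Y_j$. The arrow belonging to this proper vertex is the loop $j\to j$. We may therefore assume that every class has size at most two.

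**Step 6: Classes of size two.** Let $V=\{j:X_j\in\mathcal V\}$ and $V'=\{j:Y_j\in\mathcal V\}$. Both sets meet every proper class.

Suppose that $\{m,n\}$ is a proper class and that $X_n$ is hidden. Its nearest visible point is $X_m$, at some distance $\rho$. By (5), $\xi=u(X_n,X_m)$ is a unit vector in the tangent cone at $\bar X_m$.

*Claim 1: $Y_m$ is visible.*

Otherwise, the same reasoning and (A) give $u(Y_m,Y_n)=A\zeta$, with $\zeta\neq0$ in the tangent cone at $\bar X_m$. Let $\rho'=|Y_m-Y_n|$ and $s=\lim\rho/(\rho+\rho')$. For every arrow $k\to k'$, (6) gives
$$
(X_n-X_m)[k]=X_k[n]-X_k[m]=(Y_n-Y_m)[k']. \tag{7}
$$
Divide by $\rho+\rho'$, take limits, and apply (C). We obtain $(s\xi+(1-s)\zeta)[k]=0$. By (D), $s\xi+(1-s)\zeta=0$, which is impossible in a pointed cone.

*Claim 2: if $U$ is the union of the proper classes, then one of $V\cap U$ and $V'\cap U$ contains the other.*

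By Claim 1, this holds inside each proper class. If it fails for $U$, there are two proper classes $\{m,n\}$ and $\{m',n'\}$, and $X_n,Y_{n'}$ are the only hidden patches. Exchanging $X$ and $Y$ if necessary, assume that
$$
\rho=|X_n-X_m|\ \ge\ \rho'=|Y_{n'}-Y_{m'}|.
$$
Let $\xi=u(X_n,X_m)$ and $\Delta=(Y_n-Y_m)/\rho$.

Every $k'\neq n'$ receives an arrow, so (7) and (C) give $\Delta[k']\to(A\xi)[k']$. For the last block, (6) gives
$$
\Delta[n']-\Delta[m']=\frac{(Y_{n'}-Y_{m'})[n]-(Y_{n'}-Y_{m'})[m]}{\rho}\longrightarrow0 .
$$
The limit follows from $\rho'\le\rho$ and from (B), applied to $u(Y_{n'},Y_{m'})\in E$. By (B) again, $(A\xi)[n']=(A\xi)[m']$. Thus $\Delta\to A\xi$.

Now $A\xi$ is a nonzero vector in the tangent cone at $\bar Y_n$, while $u(Y_m,Y_n)=-A\xi/|A\xi|$. This contradicts (4) at the visible point $Y_n$, and proves Claim 2.

Finally, every element of $V\cap U$ sends an arrow to $V'\cap U$, and every element of $V'\cap U$ receives one from $V\cap U$. By Claim 2 we can follow arrows indefinitely, either forward or backward. Hence there is a cycle. ∎

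Fix $\alpha=\min(\beta/26,1/200)$. From now on, $W$ satisfies (1) with $\eta\le\alpha/8$, and all configurations have their points in $\Sigma$. The next lemma is a small-ball argument in the sense of Mendelson [2015].

**Lemma B.2 (Identification).** *Let $X,Y$ be configurations. Suppose that $\sum(f(X)_k-f(Y)_k)^2\le\varepsilon^2$, where the sum is over those $k$ for which $X^*(w_k)$ exists and has weight at least $\alpha$. Put $C_1=6\alpha^{-3/2}$. Then $|a-b|\le C_1\varepsilon$ whenever $\gamma(X^*=a,Y^*=b)\ge\alpha$. In particular,*
$$
\gamma(|X^*-Y^*|>C_1\varepsilon)\le25\alpha<\beta .
$$

*Proof.* Let $a\ne b$. The event $\{X^*=a,Y^*=b\}$ is an intersection of at most eight half-spaces. The slab $|\langle g,a-b\rangle|\le\alpha|a-b|/2$ has measure at most $\alpha/2$.

So the part of the event on one side of the slab has measure at least $\alpha/4$. By (1), it contains at least $\alpha K/8$ filters. Hence $\varepsilon^2\ge\alpha^3|a-b|^2/32$. The last assertion holds because there are at most $25$ pairs. ∎

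**Lemma B.3 (Known switches).** *Suppose that, for every $k$, some $j$ maximizes both $\mathrm{ReLU}\langle w_k,X_j\rangle$ and $\mathrm{ReLU}\langle w_k,Y_j\rangle$. Then*
$$
\min_j|X_j-Y_j|\le C|f(X)-f(Y)|.
$$

*Proof.* We may assume that the largest norm $H$ among the eight patches is positive and is attained by $X_m$. The event $\langle g,X_m\rangle>H$ has probability above $0.15$. Some part of it with fixed winners $a\neq0$ and $b$ has probability at least $\alpha$, and so contains at least $\alpha K/2$ filters.

If $b=0$, the two outputs differ by more than $H/\sqrt K$ on each of these filters. Thus $H\le C|f(X)-f(Y)|$, which suffices. If $b\ne0$, any one of these filters gives a position $j$ with $X_j=a$ and $Y_j=b$, and Lemma B.2 applies. ∎

For a patch $a$, write $f(a)=f(a,a,a,a)$, which is the output of a plain layer. Lemma B.3 and (1) give
$$
c|a-b|\le|f(a)-f(b)|,\qquad|f(X)-f(Y)|^2\le2\sum_j|X_j-Y_j|^2. \tag{8}
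$$

**Lemma B.4 (Scan).** *Let $\pi$ be any function of pixel values, and let $X,Y$ be windows. Suppose that $\pi(X_j)=\pi(Y_{\sigma(j)})$ pixelwise for all $j\in J$, where $\sigma$ permutes a nonempty $J\subseteq Q$. If $\pi(X)$ and $\pi(Y)$ agree at all pixels lexicographically greater than a central pixel $i$, then they agree at $i$.*

*Proof.* Let $j_0=\min J$. Reading one fixed coordinate of the patches shows that the multisets
$$
\{\pi X(i+j-j_0)\}_{j\in J}\quad\text{and}\quad\{\pi Y(i+j-j_0)\}_{j\in J}
$$
are equal. The terms with $j\ne j_0$ agree, so the remaining terms agree too. ∎

## C Mathematical Analysis: Reconstruction Bounds

Composing norm inequalities would lose a power of $N$ at every pooling layer. We avoid this by tracking a covering cost instead.

Let $D(x,y)$ be the infimum of the sum of radii over finite families of balls such that each pair $\{x(i),y(i)\}$ lies in a single ball. Then
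$$
\|x-y\|_\infty\le2D(x,y)\le\|x-y\|_1. \tag{9}
$$

**Lemma C.1.** *If the patches read by a layer $F$ on $x$ and $y$ lie in $\Sigma$, then $D(x,y)\le C\,D(Fx,Fy)$.*

*Proof.* Take an admissible family for $(Fx,Fy)$ with positive radii. Assign each output site to a ball containing both of its values. For each ball that is used, choose one of its sites as a reference.

Suppose first that $F$ is plain. Consider a ball of radius $\varepsilon$ with reference $i_0$. By (8), the values $x(i),y(i)$ at all its sites lie within $C\varepsilon$ of $x(i_0)$. This proves the claim.

Now suppose that $F$ pools. Consider a ball of radius $\varepsilon$, let $Z$ be the window of $x$ at its reference, and put $r=2C_1\varepsilon$. Let $X,Y$ be the windows of $x,y$ at any of its sites.

Lemma B.2 applies to $(X,Y)$, so Lemma B.1 provides $J$ and $\sigma$. It also applies to $(X,Z)$, so every point of $X$ of weight at least $\beta$ is within $r$ of a point of $Z$. For $j\in J$, both $X_j$ and $Y_{\sigma(j)}$ are therefore within $(2\Lambda+1)r$ of one common point of $Z$.

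Place balls of radius $(2\Lambda+1)r$ at $0$ and at the pixels of $Z$. Do this for every original ball and merge the results. The cost grows by at most a constant factor.

Let $\pi$ send each merged ball to its center and fix all other values. Every pair of corresponding windows now satisfies the first hypothesis of Lemma B.4. The maps $\pi(x)$ and $\pi(y)$ agree on the padding, and by that lemma they have no greatest pixel of disagreement. So they agree everywhere. Each pair $x(i)\ne y(i)$ thus lies in one merged ball, and the equal pairs cost nothing. ∎

**Proof of Theorem 3.2.** Inequality (2) follows from (9) and $L$ applications of Lemma C.1. The lower bound in (3) follows from (2) and Hölder's inequality. The upper bound follows from (8), since each pixel lies in a bounded number of windows.

Suppose that $x,y$ share switches. Each patch of a window contains its central pixels, so Lemma B.3 bounds their differences by $C$ times the output difference at that site. The central pixels tile the grid. Hence each pooling layer loses only a constant factor in $\ell_q$. By (8), so does each plain layer.

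For the last assertion, it suffices by (8) to treat a single pooling layer $F$ with $\ell\ge5$. Put $\varepsilon_b=|Fx(b)-Fy(b)|$ and $d=x-y$. For $i\in2b+Q$, Lemmas B.1 and B.2 give $J,\sigma$ with patch errors at most $C\varepsilon_b$. (If $\varepsilon_b=0$, let $r\to0$.)

Let $j_0=\min J$, $v=\sigma(j_0)-j_0$ and $v'=\sigma^{-1}(j_0)-j_0$. If $v=0$, then $|d(i)|\le C\varepsilon_b$. Otherwise $v$ and $v'$ are lexicographically positive. Because $\ell\ge5$, the pixels $i,i+v,i+v'$ all lie in patch $j_0$. So, with error at most $C\varepsilon_b$ at each step,
$$
x(i)\approx y(i+v)\approx x(i+v+v'),\qquad y(i)\approx x(i+v')\approx y(i+v+v').
$$
Thus $|d(i)|\le|d(i+v+v')|+C\varepsilon_b$.

Each such move increases $2i_1+i_2$. The resulting path therefore stops or leaves the grid within $O(N)$ moves, and it uses each $b$ at most four times. Hence $\|d\|_\infty\le CN^{1-1/q}\|Fx-Fy\|_q$. We conclude using $\|d\|_q\le N^{2/q}\|d\|_\infty$. ∎

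**Proof of Theorem 3.3.** Write $R=R_L$, and let $B$ be the $\ell_q$ Lipschitz constant of $\Phi$. Let $o=(N/2,N/2)$, fix a unit vector $e\in\mathbb R^M$, and define
$$
\phi(i)=(N/4-\|i-o\|_\infty)_+,\qquad x(i)=(-1)^{i_1+i_2}\phi(i)\,e .
$$
Then $\|x-(-x)\|_q\ge cN^{1+2/q}$.

Let $S$ be the receptive field of an output site. If $S$ misses the support of $\phi$, the outputs for $x$ and $-x$ agree there. Otherwise $S$ lies inside the grid, and no padding is involved.

If $S$ misses both diagonals through $o$, then $\phi$ depends on only one coordinate on $S$. The outputs agree by Proposition 1. At most $10NR$ sites remain.

For each remaining site, let $x'$ be obtained from $x$ by replacing $\phi$ on $S$ by one of its values there. Then $\|x-x'\|_q\le R^3$, and by Proposition 1 the inputs $x'$ and $-x'$ have the same output at that site. So the outputs for $x$ and $-x$ differ there by at most $2BR^3$. Altogether,
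$$
\|\Phi(x)-\Phi(-x)\|_q\le2BR^3(10NR)^{1/q},
$$
and the theorem follows. ∎

## D Mathematical Analysis: Efficient Reconstruction

Here (1) holds on the whole patch space. Recovering points of $X$ from $f(X)$ is a max-linear regression problem. For recent polynomial-time algorithms for this and related models with random samples, see Zhou [2026] and Cao et al. [2026].

We need a guarantee that uses linearly many fixed filters, holds for every $X$, and tolerates adversarial noise. We obtain it by combining the covariance method of Vempala [2010] with a descent in the spirit of Li and Liang [2018].

**Lemma D.1 (List decoding).** *Suppose that $\eta$ is small enough and $|f(X)-h|\le\varepsilon$, with $\varepsilon>0$. From $h$ and $\varepsilon$, using $O(\log(2+|h|/\varepsilon))$ covariance eigendecompositions, one can compute a list of at most five patches such that:*

- *each member is within $C_0\varepsilon$ of a point of $X$;*
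- *each point of weight at least $\alpha$ is within $C_0\varepsilon$ of a member.*

*Proof.* For a patch $a$, define the residuals
$$
e_k(a)=\sqrt K h_k-\langle w_k,a\rangle=\max_z\langle w_k,z-a\rangle+n_k,
$$
where $z$ ranges over the points of $X$ and $\sum n_k^2\le K\varepsilon^2$. Let $v$ be any point of weight at least $\alpha$.

**Descent.** Let $G$ be a standard normal variable, and choose $\tau>1$ with $\mathbb P(G>\tau)=\alpha/2$. Given $a$ and $r\ge C_2\varepsilon$, let $\hat S$ be the empirical covariance of the filters indexed by
$$
I=\{k:e_k(a)\le\tau r\}.
$$
Let $u_1,\dots,u_5$ be orthonormal eigenvectors for its five smallest eigenvalues. (They may be arbitrary if $I$ is empty.)

Suppose that $r/2\le|v-a|\le r$, and put $u=(v-a)/|v-a|$. The polyhedron
$$
P_\tau=\{g:\langle g,z-a\rangle\le\tau r\text{ for all }z\}
$$
has measure at least $\alpha/2$, as one sees on the event that $v$ wins. Let $S$ be the covariance of $\gamma$ conditioned on $P_\tau$. Then $\mathrm{Id}-S$ has rank at most five.

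We first show that $u^TSu\le1-c_0$ for a constant $c_0>0$. Marginals of log-concave functions are log-concave [Prékopa, 1973]. So the conditional law of $\langle g,u\rangle$ has a log-concave density with respect to the law of $G$. This density is at most $2/\alpha$ and vanishes above $2\tau$.

A law with a log-concave density relative to $G$ is the law of $\psi(G)$ for a nondecreasing $1$-Lipschitz $\psi$ [Caffarelli, 2000]. Here $\psi\le2\tau$, and the median $\psi(0)$ is at least $-C$. Thus $\int_0^\infty\psi'\le C'$. The Gaussian Poincaré inequality gives
$$
u^TSu\le\mathbb E\,\psi'(G)^2\le\mathbb E\,\psi'(G)\le1-\mathbb P(G>C')=:1-c_0 .
$$

Next we show that $\|\hat S-S\|_{\rm op}\le c_0/4$. Let $0<\zeta<1/2$. All but a fraction $(C_2\zeta)^{-2}$ of the indices have $|n_k|\le\zeta r$, and for these
$$
w_k\in P_{\tau-\zeta}\ \Longrightarrow\ k\in I\ \Longrightarrow\ w_k\in P_{\tau+\zeta}.
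$$
A centered normal variable of any variance lies in $[(\tau-\zeta)r,(\tau+\zeta)r]$ with probability $O(\zeta)$. By (1), for every unit vector $y$ and interval $H$,
$$
\Big|\tfrac1K\#\{k\in I:\langle w_k,y\rangle\in H\}-\gamma\big(P_\tau\cap\{\langle g,y\rangle\in H\}\big)\Big|\le\eta+C\zeta+(C_2\zeta)^{-2}.
$$
This controls the moments of orders $0,1,2$ after clipping at $\pm A$. The two parts of (1) control the remainder:
$$
\tfrac1K\sum_k(\langle w_k,y\rangle^2-A^2)_+\le\mathbb E(G^2-A^2)_++(1+2A^2)\eta .
$$
Choose $A$ large, then $\zeta$ small, then $\eta$ and $1/C_2$ small. Since $\gamma(P_\tau)\ge\alpha/2$, the two variances in direction $y$ then differ by at most $c_0/4$, uniformly in $y$.

It follows that $u^T(\mathrm{Id}-\hat S)u\ge3c_0/4$. The eigenvalues of $\mathrm{Id}-\hat S$ are at most $1$, and all but the largest five are at most $c_0/4$. Hence $|\langle u,u_i\rangle|\ge c_1:=\sqrt{c_0/10}$ for some $i$.

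So one of the eleven points $a$ and $a\pm(c_1r/2)u_i$ is within $\theta r$ of $v$, where $\theta=\sqrt{1-c_1^2/4}$. If $|v-a|<r/2$, the point $a$ itself has this property.

**Testing.** Let $C_3=6/\sqrt\alpha$. Say that $a$ *passes* at scale $r\ge\varepsilon$ if $|e_k(a)|\le C_3r$ for at least $\alpha K/2$ indices.

If $|a-v|\le r$, then $a$ passes. Indeed, $v$ wins for at least $7\alpha K/8$ filters. Their squared residuals sum to at most $6Kr^2$, so at most $\alpha K/6$ of them fail.

Conversely, suppose that $a$ passes. At most $\alpha K/36$ indices have $|n_k|>C_3r$. So some point $z$ satisfies $|\langle w_k,z-a\rangle|\le2C_3r$ for at least $\alpha K/11$ indices. For small $\eta$, this slab has Gaussian measure at least $\alpha/12$. That forces $|z-a|\le C_4r$.

**Iteration.** Choose a constant $m$ with $(2C_4+1)\theta^m\le1/2$. Suppose that every point of weight at least $\alpha$ is within $r$ of a list of at most five patches.

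Apply the descent $m$ times to every candidate, at scales $r,\theta r,\dots$. Keep the candidates that pass at scale $r'=\theta^mr$. Among them, take a maximal subset with mutual distances greater than $2C_4r'$.

Each survivor is within $C_4r'$ of a point of $X$, so there are at most five. Each point of weight at least $\alpha$ is within $r/2$ of a survivor.

Applying (1) to the half-space $\langle g,z\rangle>|z|$ shows that every point satisfies $|z|\le4|f(X)|$. We may therefore start from the list $\{0\}$ with $r=4|h|+C\varepsilon$, where $C$ is large enough to allow a first round. We halve $r$ as long as $\theta^mr\ge C_2\varepsilon$. ∎

**Proof of Theorem 3.4.** The input is a ball code of cost $\sum_b\varepsilon_b$. We show that inverting each layer multiplies the cost by at most $C$. At the end, $\hat x(i)$ is the center of the ball assigned to $i$.

*Plain layers.* For each ball, with center $h$ and radius $\varepsilon$, choose the listed patch $z$ that minimizes $|f(z)-h|$. Every patch $a$ with $|f(a)-h|\le\varepsilon$ has weight at least $1/2$ in its configuration, so it is within $C_0\varepsilon$ of the list. By (8), $|z-a|\le C\varepsilon$. Use the ball of this radius around the center pixel of $z$.

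*Pooling layers.* Assume inductively that the earlier assignments in Algorithm 1 are correct. Then the true window $X$ satisfies (i)–(iii). Let $Y$ be any solution.

By (i), $|(f(Y)-f(X))_+|\le12\varepsilon$. By (ii), each point $v$ of $X$ of weight at least $\alpha$ is within $3C_0\varepsilon$ of a point $v'$ of $Y$. On the filters for which $v$ wins,
$$
f(X)_k-f(Y)_k\le K^{-1/2}\langle w_k,v-v'\rangle .
$$
By (1), the hypothesis of Lemma B.2 therefore holds with $C\varepsilon$ in place of $\varepsilon$.

Lemmas B.1 and D.1 now give $J,\sigma$ such that, for each $j\in J$, both $X_j$ and $Y_{\sigma(j)}$ are within $C_5\varepsilon$ of one listed patch. Set $C_*=C_5+1$. Apply Lemma B.4, with $\pi$ collapsing the merged balls. It shows that the values of $X$ and $Y$ at $i$ lie in the same ball, so the assignment is correct. The cost grows by at most $(5\ell^2+1)C_*$.

*Running time.* There are at most $5^5$ ways to match list members with points in (ii). For each matching, (i)–(iii) define a convex set with an explicit separation oracle. By (i), this set has radius $O(|h|+\varepsilon)$.

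Let $\varepsilon_{\min}$ be the least radius in the original input. No later radius is smaller. By the choice of $C_*$, each true pixel lies at depth at least $\varepsilon_{\min}$ in its ball. So, for a correct matching, the convex set contains a ball of radius $c\,\varepsilon_{\min}$ around $X$. The ellipsoid method then finds a solution in polynomial time.

Finally, every code has at most $N^2$ balls, and all centers and radii are bounded by $C^L(\|h\|_\infty+\sum_b\varepsilon_b)$, where $h$ is the original input array. This gives the stated operation count. ∎
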